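\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper, total={6in, 9in]}{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{P}{\to}}
\renewcommand{\bibsection}{\section{References}}

\begin{document}

\title{Necessary and Sufficient Conditions for Asymptotic Normality\\ in Multivariate PoARX Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when two-stage likelihood inference is valid for multivariate Poisson autoregressions with exogenous covariates (PoARX) linked by Frank's copula. The covariates may be any non-negative sequence of subexponential growth. We show that consistent estimation is possible if and only if certain explicit series diverge, and that the estimator of each margin is then asymptotically normal with no further condition. The full estimator is asymptotically normal if and only if the components are independent or no time point keeps a non-vanishing leverage in two of them. For stationary ergodic covariates a first moment suffices. This is sharp: when two dependent components share an i.i.d.\ covariate of infinite mean, the marginal estimators remain asymptotically normal but joint normality fails.
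\end{abstract}

\section{Introduction}

Time series of counts are usually recorded alongside explanatory variables, and these variables are often irregular. Calendar indicators are deterministic, exposures trend, and the sizes of external events can be heavy-tailed. A standard model for such data is the Poisson autoregression \citep{FRT}, to which \citet{Agosto} added covariates. \citet{HB} joined several of these processes by Frank's copula to form the multivariate PoARX model, and estimated it by the method of inference functions for margins (IFM) of \citet{Joe}. Their Theorem~3 states that the IFM estimator is consistent and asymptotically normal when the covariates form a contracting Markov chain with a finite second moment.

The stationary theory has since been widened. \citet{FSTD} treated quasi-likelihood estimation for interacting components, and \citet{Armillotta} studied weighted least squares. \citet{AF} allowed general stationary ergodic covariates in the univariate case, while \citet{DNT} obtained stationary solutions under a logarithmic moment. The closest work to ours is that of \citet{DT}. For copula models with stationary ergodic covariates, and under moment conditions, they proved asymptotic normality for the marginal parameters and consistency for the copula parameter. For non-stationary covariates, \citet{DLN} and \citet{DebNT} established mixing properties, which they applied to a trend test and to least squares in a first-order model with a regular trend.

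Regression with independent responses has a more complete theory. \citet{FK85,FK86} derived likelihood asymptotics, including for the linear Poisson model, from divergence of the information together with conditions on the regressors. For least squares with non-normal errors, \citet{Huber} showed that vanishing leverages are necessary and sufficient for asymptotic normality.

We give necessary and sufficient conditions of this kind for the multivariate PoARX model. As far as we know these are new, and the marginal statements are new even for a single series. The answer differs from Huber's for the following reason. A count can keep a large leverage only if its intensity is large, and it is then nearly normal. A single margin therefore needs no Lindeberg condition. Two large simultaneous counts, however, have nearly normal margins joined by Frank's copula, and such a pair is not jointly normal.

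Section~\ref{S:model} describes the model and gives two estimates that hold whatever the covariates are. Section~\ref{S:est} contains the main theorems, and Section~\ref{S:app} applies them to calendar, trending and heavy-tailed covariates. Section~\ref{S:con} discusses their limits. All proofs are in the appendices.

\section{The multivariate PoARX model}
\label{S:model}

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_k$ is the $L^k$ norm. The letters $c$ and $C$ denote positive constants that do not depend on the time $t$ or the sample size $n$.

\subsection{Frank's copula}

In dimension $K\ge2$, Frank's copula is
\begin{equation}\label{E:Frank}
C_\rho(u)=-\frac1\rho\log\Big(1-(1-\mathrm e^{-\rho})\prod_{j=1}^K g_\rho(u_j)\Big),
\qquad g_\rho(u)=\frac{1-\mathrm e^{-\rho u}}{1-\mathrm e^{-\rho}},
\end{equation}
with $C_0(u)=\prod_j u_j$ \citep{Nelsen}. We take $\rho\in\mathbb R$ if $K=2$ and $\rho>0$ if $K\ge3$, and write $c_\rho$ for the density.

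Let $F_\mu$ and $\pi_\mu$ be the distribution and mass functions of the Poisson law with mean $\mu$. It is convenient to parametrise by standard deviations. For $\sigma\in(0,\infty)^K$, the law with copula $C_\rho$ and Poisson margins of means $\mu^j=(\sigma^j)^2$ has mass function
\begin{equation}\label{E:pmf}
\begin{gathered}
P_{\sigma,\rho}(y)=\mathrm e^{\gamma(y,\sigma,\rho)}\prod_{j=1}^K\pi_{\mu^j}(y^j),\\
\mathrm e^{\gamma(y,\sigma,\rho)}=\int_{[0,1]^K}c_\rho\Big(\big((1-v_j)F_{\mu^j}(y^j-1)+v_jF_{\mu^j}(y^j)\big)_{j\le K}\Big)\,dv.
\end{gathered}
\end{equation}

\subsection{The dynamics}

Fix $p\ge1$ and $q,r\ge0$. Let the vectors $U_t\sim C_\rho$ and the integrable covariates $x_t^j\in[0,\infty)^r$ be adapted to a filtration $(\F_t)$, with $U_t$ independent of $\F_{t-1}$. For $t\ge1$ and $j=1,\dots,K$ the model is
\begin{equation}\label{E:model}
Y_t^j=F^{-1}_{\lambda_t^j}(U_t^j),\qquad
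\lambda_t^j=\omega^j+\sum_{l=1}^p\alpha_l^jY^j_{t-l}+\sum_{l=1}^q\beta_l^j\lambda^j_{t-l}+\eta^j\cdot x^j_{t-1}.
\end{equation}
As in \citet{HB}, the initial values are fixed, non-negative and known. Given $\F_{t-1}$, the law of $Y_t$ is $P_{\sigma_t,\rho}$, where $\sigma_t^j=(\lambda_t^j)^{1/2}$. We write $\theta^j=(\omega^j,\alpha^j,\beta^j,\eta^j)\in\mathbb R^d$, with $d=1+p+q+r$, and $\vartheta=(\theta^1,\dots,\theta^K,\rho)$.

\paragraph{Assumption 1 (Parameters)}
The parameter space is $\Theta=\Theta^1\times\dots\times\Theta^K\times\mathcal R$. Each $\Theta^j$ is a compact subset of $\{\theta\in[0,\infty)^d:\omega\ge\omega_L,\ \sum_l\beta_l<1\}$, where $\omega_L>0$, and $\mathcal R$ is a compact interval of admissible values of $\rho$. The true value $\vartheta_0$ is interior to $\Theta$, and $\sum_l\alpha_{0,l}^j+\sum_l\beta_{0,l}^j<1$ for each $j$.

\medskip
Let $\lambda_t^j(\theta^j)$ be the intensity computed from the data by the recursion in \eqref{E:model}. Quantities without an argument are evaluated at $\vartheta_0$. Put
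\begin{gather*}
m_t^j=\E\lambda_t^j,\qquad D_t^j=\nabla\lambda_t^j(\theta_0^j),\qquad G_t^j=D_t^j/\sigma_t^j,\\
Z_t^j=(1,Y^j_{t-1},\dots,Y^j_{t-p},\lambda^j_{t-1},\dots,\lambda^j_{t-q},x^j_{t-1}),
\end{gather*}
and define the lag polynomials $A^j(L)=\sum_l\alpha^j_{0,l}L^l$ and $B^j(L)=1-\sum_l\beta^j_{0,l}L^l$.

\subsection{Properties of the model}

Our first lemma says that the copula is regular uniformly in the size of the intensities. For $Y\sim P_{\sigma,\rho_0}$ and $1\le j\le K$, with derivatives taken at $(Y,\sigma,\rho_0)$, set
\[
e^j=\frac{Y^j-(\sigma^j)^2}{\sigma^j},\quad e^0=\partial_\rho\gamma,\quad
b^j(\sigma)=-\tfrac12\E\partial_{\sigma^j}\partial_\rho\gamma,\quad b^0(\sigma)=-\E\partial_\rho^2\gamma .
\]
Let $\Omega_{jk}(\sigma)=\E e^je^k$ for $0\le j,k\le K$, and let $\KL$ denote Kullback--Leibler divergence.

\begin{lemma}\label{L:cop}
Under Assumption 1 the following hold uniformly in $y$, $\rho\in\mathcal R$ and $\sigma,\bar\sigma\in[\omega_L^{1/2},\infty)^K$.
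\begin{itemize}
\item[(a)] We have $c\le c_\rho\le C$, and $\gamma$ and its derivatives in $(\sigma,\rho)$ up to order three are bounded. In two dimensions, $\partial_\rho C_\rho(u,v)>0$ for all real $\rho$ and $0<u,v<1$.
\item[(b)] The functions $b^j$ and $\Omega$ are bounded and Lipschitz. Also $\E e^j=0$ for $0\le j\le K$, $\Omega_{00}=b^0$, $\Omega_{0j}=0$ for $j\ge1$, and $\Omega\ge cI$.
\item[(c)] With $\mu^j=(\sigma^j)^2$ and $\bar\mu^j=(\bar\sigma^j)^2$,
\[
\KL(P_{\sigma,\rho_0},P_{\sigma,\rho})\ge c(\rho-\rho_0)^2,\qquad
\KL(P_{\sigma,\rho_0},P_{\bar\sigma,\rho_0})\le C\sum_j(\mu^j-\bar\mu^j)^2/\bar\mu^j .
\]
\end{itemize}
\end{lemma}

The second lemma concerns one component, whose index we drop. Sequences $w=(w_1,\dots,w_n)$ are extended by zero to $t\le0$, $L$ is the lag operator, and $v(L)=\sum_lv_lL^l$ for a vector $v$. Put
\[
|w|_n^2=\sum_{t=1}^n\frac{w_t^2}{\lambda_t},\qquad
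\mathcal H(\theta)=\sum_{t=1}^n\big(\lambda_t(\theta)^{1/2}-\lambda_t^{1/2}\big)^2 .
\]
For $\delta=(\delta_\omega,\delta_\alpha,\delta_\beta,\delta_\eta)\in\mathbb R^d$, we write $D\delta$ and $Z\delta$ for the sequences $(D_t\cdot\delta)$ and $(Z_t\cdot\delta)$.

\begin{lemma}\label{L:op}
Under Assumption 1 the following hold on every sample path, with non-random constants.
\begin{itemize}
\item[(a)] The operators $B(L)$, $B(L)^{-1}$ and $L^l$, $l\le q$, have norm at most $C$ with respect to $|\cdot|_n$. In particular $c|Z\delta|_n\le|D\delta|_n\le C|Z\delta|_n$.
\item[(b)] $\mathcal H(\theta)\ge c|D(\theta-\theta_0)|_n^2$ for every $\theta$ in the marginal parameter space.
\end{itemize}
\end{lemma}
\begin{proof}[Proof of Lemmas \ref{L:cop} and \ref{L:op}]
See Appendix~\ref{A:lem}.
\end{proof}

\section{Estimation}
\label{S:est}

The IFM estimator $\tilde\vartheta$ is found in two stages.
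\begin{enumerate}
\item[(a)] For each $j$, $\tilde\theta^j$ maximises $l_j(\theta)=\sum_{t\le n}\{Y_t^j\log\lambda_t^j(\theta)-\lambda_t^j(\theta)\}$ over $\Theta^j$.
\item[(b)] With $\tilde\sigma_t^j=\lambda_t^j(\tilde\theta^j)^{1/2}$, $\tilde\rho$ maximises $\sum_{t\le n}\gamma(Y_t,\tilde\sigma_t,\rho)$ over $\mathcal R$.
\end{enumerate}
Any measurable choice of global maximisers is allowed. The information in margin $j$, its estimate, and the \emph{leverage} of time $t\le n$ in that margin are
\[
J_n^j=\sum_{t=1}^n\E G_t^jG_t^{j\top},\qquad
\tilde J_n^j=\sum_{t=1}^n\frac{\nabla\lambda_t^j(\tilde\theta^j)\nabla\lambda_t^j(\tilde\theta^j)^\top}{\lambda_t^j(\tilde\theta^j)},\qquad
h_{n,t}^j=\E G_t^{j\top}(J_n^j)^{-1}G_t^j .
\]
The leverages are defined once $J_n^j$ is invertible, and they sum to $d$. The \emph{shared leverage} is
\[
\Delta_n=\max_{t\le n}\ \max_{1\le j<k\le K}\min(h^j_{n,t},h^k_{n,t}).
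\]

We give the copula parameter the block index $0$, placed last, and set $G_t^0=1$. For $0\le j,k\le K$, let $a_n^j=\sum_{t\le n}\E b^j(\sigma_t)G_t^j$, and let $M_n$ be the matrix with blocks $\sum_{t\le n}\E\Omega_{jk}(\sigma_t)G_t^jG_t^{k\top}$. The sandwich matrix of \citet{Joe} then takes the form
\[
V_n=\Gamma_n^{-1}M_n\Gamma_n^{-\top},\qquad
\Gamma_n=\begin{bmatrix}J_n^1&&&0\\&\ddots&&\vdots\\&&J_n^K&0\\a_n^{1\top}&\cdots&a_n^{K\top}&a_n^0\end{bmatrix}.
\]

\paragraph{Assumption 2 (Coprimality)} For each $j$, the polynomials $A^j$ and $B^j$ are coprime.

\paragraph{Assumption 3 (Fixed design)} The covariates are non-random, and $t^{-1}\log(1+|x_t|)\to0$.

\medskip
Random covariates that are independent of $(U_t)$ are covered by conditioning on them. Under Assumption 3, $m_t^j$ is computed from the covariates by the linear recursion obtained on taking expectations in \eqref{E:model}. The criterion for consistency is
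\begin{equation}\label{E:div}
\sum_{t=1}^\infty\frac{(v_0+v\cdot x_{t-1}^j)^2}{m_t^j}=\infty
\quad\text{for every $j$ and every non-zero }(v_0,v)\in\mathbb R^{1+r}.
\end{equation}

\begin{theorem}\label{T:main}
Let Assumptions 1--3 hold.
\begin{itemize}
\item[(a)] Let $\Theta_0$ be the set of interior points of $\Theta$ with the same $\alpha^j$ and $\beta^j$ as $\vartheta_0$. If \eqref{E:div} holds, then $\tilde\vartheta$ is weakly consistent at every point of $\Theta_0$. If \eqref{E:div} fails, then no estimator has this property.
\item[(b)] If \eqref{E:div} holds, then $\tilde\rho-\rho_0=O_P(n^{-1/2})$ and, for each $j$,
\begin{gather*}
(J_n^j)^{1/2}(\tilde\theta^j-\theta_0^j)\dto\N(0,I),\qquad
(J_n^j)^{-1/2}\tilde J_n^j(J_n^j)^{-1/2}\pto I,\\
2\{l_j(\tilde\theta^j)-l_j(\theta_0^j)\}\dto\chi^2_d .
\end{gather*}
\item[(c)] If \eqref{E:div} holds, then the following are equivalent:
\begin{itemize}
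\item[(i)] $V_n^{-1/2}(\tilde\vartheta-\vartheta_0)\dto\N(0,I)$;
\item[(ii)] $Q_n(\tilde\vartheta-\mu_n)\dto\N(0,I)$ for some non-random square matrices $Q_n$ and vectors $\mu_n$;
\item[(iii)] $\rho_0=0$ or $\Delta_n\to0$.
\end{itemize}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendices~\ref{A:exp} and~\ref{A:main}.
\end{proof}

By part (b), the usual $t$-ratios and the Wald and likelihood ratio confidence regions of each margin are asymptotically valid whenever consistent estimation is possible. The eigenvalues of $J_n^j$ may diverge at very different rates, and a single observation may carry a fixed share of the information.

The same method handles ergodic covariates that are allowed to depend on past counts.

\paragraph{Assumption 4 (Ergodic design)}
The filtration and the $U_t$ extend to $t\in\mathbb Z$. There is an adapted non-negative sequence $(x_t^*)$ such that $(U_t,x_t^*)$ is stationary and ergodic, $\E|x_0^*|<\infty$ and $\E|x_t-x_t^*|\to0$. For the stationary solution driven by $(x_t^*)$, which is constructed in Appendix~\ref{A:erg} and marked by a star, the coordinates of each $Z_0^{*j}$ are linearly independent random variables.

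\begin{theorem}\label{T:erg}
Under Assumptions 1 and 4, $nV_n$ converges to a positive definite matrix $V$, and $\sqrt n(\tilde\vartheta-\vartheta_0)\dto\N(0,V)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{A:erg}.
\end{proof}

A Markov chain that contracts in $L^s$, $s\ge1$, approaches its stationary version in $L^1$. The linear independence in Assumption 4 is equivalent to invertibility of the marginal information matrices, whose inverses appear in the covariance given by \citet{HB}. Thus Theorem~\ref{T:erg} removes the Markov and contraction conditions from their Theorem~3 and lowers $s\ge2$ to $s=1$.

\section{Applications}
\label{S:app}

Assumptions 1 and 2 are in force in this section.

\subsection{Calendar effects and trends}

\begin{corollary}\label{C:det}
Let the covariates be non-random.
\begin{itemize}
\item[(a)] Suppose that $\sum_{t<n}|x_t|=O(n)$, $|x_n|=o(n)$, and $\liminf_n n^{-1}\sum_{t<n}|v_0+v\cdot x_t^j|>0$ for all $j$ and all $(v_0,v)\ne0$. Then \eqref{E:div} holds and $V_n^{-1/2}(\tilde\vartheta-\vartheta_0)\dto\N(0,I)$.
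\item[(b)] Suppose that $r=1$ and $x_t^j=t^a$ for all $j$, where $a>0$. The same conclusions hold if $a\le1$, whereas \eqref{E:div} fails if $a>1$.
\end{itemize}
\end{corollary}

Part (a) covers periodic weekday and daytime indicators like those in the data analysis of \citet{HB}, which are not contracting Markov chains.

\subsection{Heavy-tailed covariates}

\begin{corollary}\label{C:heavy}
Let $(x_t)$ be stationary, ergodic and independent of $(U_t)$, with $\E\log(1+|x_0|)<\infty$ in place of integrability. Suppose that no $x_0^j$ is concentrated on an affine hyperplane. Conditionally on almost every covariate path, the following hold.
\begin{itemize}
\item[(a)] The estimator $\tilde\vartheta$ is consistent, and the conclusions of Theorem~\ref{T:main}(b) are valid.
\item[(b)] If $\E|x_0|<\infty$, then $V_n^{-1/2}(\tilde\vartheta-\vartheta_0)\dto\N(0,I)$.
\item[(c)] If $\rho_0\ne0$, $r=1$, and $x_t^1=x_t^2$ is an i.i.d.\ sequence with infinite mean, then no affine normalisation of $\tilde\vartheta$ converges to $\N(0,I)$.
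\end{itemize}
\end{corollary}
\begin{proof}[Proof of Corollaries \ref{C:det} and \ref{C:heavy}]
See Appendix~\ref{A:cor}.
\end{proof}

For dependent components driven by one common i.i.d.\ covariate, a finite mean is therefore necessary and sufficient for joint asymptotic normality given the covariates.

\section{Conclusion}
\label{S:con}

We have characterised consistency, marginal normality and joint normality of the IFM estimator by conditions on the covariates. Statistics within a margin need only the divergence condition \eqref{E:div}. A joint normal approximation across dependent margins also needs the shared leverage to be small.

Several restrictions remain. The initial values are known and the true parameter is interior. Theorem~\ref{T:main} requires strictly exogenous covariates and excludes exponentially large ones. The proofs also use the smoothness and positivity of Frank's density on the closed cube, so copulas with unbounded densities need another argument. The Gaussian copula is the natural next case, because the obstruction found here is absent for it.

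\appendix

\section{Proof of Lemmas \ref{L:cop} and \ref{L:op}}
\label{A:lem}

\begin{proof}[Proof of Lemma \ref{L:cop}]
(a) Put $w=(1-\mathrm e^{-\rho})\prod_jg_\rho(u_j)$. Since $w<1$ and the singularity at $\rho=0$ is removable, \eqref{E:Frank} is smooth in $(u,\rho)$ on $[0,1]^K\times\mathcal R$. For $\rho>0$ we have $C_\rho=\sum_{k\ge1}w^k/(k\rho)$. Each term has a non-negative mixed derivative, and that of the first is positive, so $c_\rho>0$. For $K=2$ the identity $C_{-\rho}(u,v)=u-C_\rho(u,1-v)$ covers negative parameters, and $c_0=1$. Compactness gives the bounds on $c_\rho$.

For scalar $\sigma$ and $e=(y-\sigma^2)/\sigma$, we have $\partial_\sigma\pi_{\sigma^2}(y)=2e\,\pi_{\sigma^2}(y)$ and $\partial_\sigma e=-2-e/\sigma$. Each derivative of $\pi_{\sigma^2}(y)$ is therefore $\pi_{\sigma^2}(y)$ times a polynomial in $e$ and $1/\sigma$. Every Poisson moment of $e$ is bounded for $\sigma^2\ge\omega_L$. Hence each $\sigma$-derivative of $F_{\sigma^2}(y)$ is uniformly bounded, and \eqref{E:pmf} gives the claim about $\gamma$.

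The last claim is a strict form of the known ordering of Frank's family \citep{Nelsen}. Let $\rho>0$ and $s=C_\rho(u,v)$, so that $0<s<\min(u,v)$. With $\phi(a)=\log(1-\mathrm e^{-\rho a})$ we have $\phi(s)+\phi(1)=\phi(u)+\phi(v)$. Differentiating in $\rho$ gives
\[
\phi'(s)\,\partial_\rho s=\dot\phi(u)+\dot\phi(v)-\dot\phi(s)-\dot\phi(1),\qquad \dot\phi(a)=\frac a{\mathrm e^{\rho a}-1}.
\]
Here $\phi'>0$, and $\dot\phi'(a)/\phi'(a)=1/\rho-a/(1-\mathrm e^{-\rho a})$ is strictly decreasing. So $\dot\phi$ is a strictly concave function of $\phi$, and the right side is positive. The reflection identity covers $\rho<0$. At $\rho=0$ the derivative is $uv(1-u)(1-v)/2$.

(b) and (c). The score of $P_{\sigma,\rho_0}$ in $\sigma^j$ is $2e^j+\partial_{\sigma^j}\gamma$, which has bounded moments. Differentiation under the expectation shows that $b^j$ and $\Omega$ are bounded and Lipschitz. Differentiating $\sum_yP_{\sigma,\rho}(y)=1$ gives $\E e^0=0$, $\Omega_{00}=b^0$ and $\E\partial_{\sigma^j}\gamma=0$. For $j\ge1$, $e^j$ is centred for every $\rho$, so $\Omega_{0j}=0$. As $P_{\sigma,\rho_0}$ dominates $c$ times the product of its margins, $(\Omega_{jk})_{j,k\ge1}\ge cI$.

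Write the largest atom of $\pi_{\omega_L}$ as $1-2c_0$, with $c_0>0$. By convolution it bounds the atoms of $\pi_\mu$ for all $\mu\ge\omega_L$, so $F_\mu$ takes a value in $[c_0,1-c_0]$. Thus for each $\sigma$ there is an event $\{Y^1\le y^1,Y^2\le y^2\}$ of probability $C_\rho(u,v)$, with $u,v\in[c_0,1-c_0]$ not depending on $\rho$. By (a) and compactness, the $\rho$-derivative of this probability is at least $c$ on $\mathcal R$. The Cauchy--Schwarz inequality gives $\Omega_{00}\ge c^2$, which completes (b). Pinsker's inequality gives the first bound in (c).

For the second bound, the Poisson factors in \eqref{E:pmf} contribute at most $\sum_j(\mu^j-\bar\mu^j)^2/\bar\mu^j$. By Taylor's formula and $\E\partial_{\sigma^j}\gamma=0$, the factor $\mathrm e^\gamma$ contributes at most $C|\sigma-\bar\sigma|^2$. Finally, $(\sigma^j-\bar\sigma^j)^2\le(\mu^j-\bar\mu^j)^2/\bar\mu^j$.
\end{proof}

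\begin{proof}[Proof of Lemma \ref{L:op}]
Let $\delta=\theta-\theta_0$, $u_t=\lambda_t(\theta)-\lambda_t$ and $B_\theta=B-\delta_\beta(L)$. Subtracting the two recursions and differentiating gives
\begin{equation}\label{E:id}
B_\theta u=Z\delta,\qquad D=B^{-1}Z,\qquad
B_\theta(\nabla\lambda(\theta)v)=Zv+v_\beta(L)u\quad(v\in\mathbb R^d).
\end{equation}
Since $\lambda_t=\theta_0\cdot Z_t$ and all coordinates of $\theta_0$ are positive, $|Z_t|\le C\lambda_t$.

(a) For $v\in\mathbb R^q$, with sums over $l\le\min(q,t-1)$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_lv_lw_{t-l}\Big)^2\le\Big(\sum_l\beta_{0,l}\lambda_{t-l}\Big)\sum_l\frac{v_l^2w_{t-l}^2}{\beta_{0,l}\lambda_{t-l}} .
\]
The first factor is at most $\lambda_t$, so $v(L)$ has squared norm at most $\sum_lv_l^2/\beta_{0,l}$. For $v=\beta_0$ this equals $\sum_l\beta_{0,l}<1$, and the Neumann series bounds $B^{-1}$.

(b) Let $\varphi_t(a)=a^2/(\lambda_t+|a|)$. Then $\mathcal H(\theta)\ge\frac14\sum_t\varphi_t(u_t)$. The function $\varphi_t$ increases with $|a|$ and satisfies $\varphi_t(2a)\le4\varphi_t(a)$. Also $\varphi_t\le C\varphi_{t-l}$ for $l\le\min(q,t-1)$, because $\lambda_t\ge\beta_{0,l}\lambda_{t-l}$. By \eqref{E:id}, $|Z_t\cdot\delta|\le2\max_{0\le l\le q}|u_{t-l}|$, and therefore $\sum_t\varphi_t(Z_t\cdot\delta)\le C\mathcal H(\theta)$. Compactness gives $|Z_t\cdot\delta|\le C\lambda_t$, so the left side is at least $c|Z\delta|_n^2$. Now apply (a).
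\end{proof}

\section{An expansion of the IFM estimator}
\label{A:exp}

Put $J_n^0=n$. Let $\mathbf J_n$ be block diagonal with blocks $J_n^1,\dots,J_n^K,J_n^0$, and let $\kappa_n$ be its smallest eigenvalue. Write $e_t^j$ for $e^j$ evaluated at $(Y_t,\sigma_t)$. For $0\le j\le K$, suppressing $n$, put
\[
f_t^j=(J_n^j)^{-1/2}G_t^j,\qquad h_t^j=\E|f_t^j|^2,\qquad \xi_t=(f_t^je_t^j)_j,\qquad S_n=\sum_{t\le n}\xi_t .
\]
The $\xi_t$ are martingale differences, and $\Sigma_n=\Cov S_n=\mathbf J_n^{-1/2}M_n\mathbf J_n^{-1/2}$. By Lemma~\ref{L:cop}(b), $cI\le\Sigma_n\le CI$ and $cn\le a_n^0\le Cn$. For $j\ge1$ the block $S_n^j$ has covariance $I$. Both theorems rest on the following result.

\begin{proposition}\label{P:exp}
Let Assumption 1 hold, and suppose that for $1\le j\le K$:
\begin{itemize}
\item[(C1)] $\kappa_n\to\infty$, $\log\sum_{t\le n}m_t^j=o(n)$, and $\delta^\top J_n^j\delta\ge cn|\delta_\beta|^2$ for all $\delta$ and all large $n$;
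\item[(C2)] $\lim_{M\to\infty}\limsup_n\sum_{t\le n}\E|f_t^j|^2\mathbf 1\{|D_t^j|>M\lambda_t^j\}=0$;
\item[(C3)] $\sum_tf_t^jf_t^{j\top}\pto I$, and $n^{-1/2}\sum_t\{g(\sigma_t)f_t^k-\E g(\sigma_t)f_t^k\}\pto0$ for $0\le k\le K$ and every bounded Lipschitz $g$.
\end{itemize}
Then $\mathbf J_n^{1/2}(\tilde\vartheta-\vartheta_0)=O_P(1)$ and
\begin{equation}\label{E:exp}
\mathbf J_n^{-1/2}\Gamma_n(\tilde\vartheta-\vartheta_0)=S_n+o_P(1).
\end{equation}
Moreover $2\{l_j(\tilde\theta^j)-l_j(\theta_0^j)\}=|S_n^j|^2+o_P(1)$ and $(J_n^j)^{-1/2}\tilde J_n^j(J_n^j)^{-1/2}\pto I$.
\end{proposition}

\begin{proof}
In Steps 1--4 we fix a margin and write $J=J_n^j$, $S=S_n^j$, $\varepsilon_t=Y_t-\lambda_t$ and $\Lambda(\theta)=l_j(\theta)-l_j(\theta_0)$. With $\delta$ and $u$ as in \eqref{E:id}, put $z=J^{1/2}\delta$. A tilde indicates evaluation at $\tilde\theta$.

\emph{Step 1: $\tilde\beta$ is consistent.} We use the square root of the likelihood ratio, in the manner of \citet{IH}. Since $\sum_y(\pi_\mu(y)\pi_\lambda(y))^{1/2}=\exp\{-(\sqrt\mu-\sqrt\lambda)^2/2\}$, successive conditioning shows that $\Psi=\Lambda+\mathcal H$ satisfies $\E\mathrm e^{\Psi(\theta)/2}=1$ for every $\theta$.

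Let $N=n\sum_{t\le n}m_t$. With probability at least $1-2/n$ we have $\sum_t(Y_t+\lambda_t)\le N$. The operators $B_\theta^{-1}$ are bounded in the supremum norm, uniformly on the convex hull of $\Theta^j$. On this event \eqref{E:id} therefore gives $|\nabla\lambda_t(\theta)|\le CN$, and hence $|\nabla\Psi|\le CN^2$, on that hull. Take an $N^{-2}$-net of $\Theta^j$ with at most $CN^{2d}$ points. At each point, $\Psi>(4d+2)\log N$ has probability at most $N^{-2d-1}$. Hence $\sup\Psi\le C\log N=o(n)$ with probability tending to one.

As $\Lambda(\tilde\theta)\ge0$, we obtain $\mathcal H(\tilde\theta)=o_P(n)$. Since $|D\delta|_n^2=z^\top(\sum_tf_tf_t^\top)z$, Lemma~\ref{L:op}(b), (C3) and (C1) give $\tilde\delta_\beta\pto0$.

\emph{Step 2: the non-linear remainder.} Let $R=u-D\delta$, which vanishes if $q=0$. Define the random seminorm
\[
[w]=\Big|\sum_t\varepsilon_tw_t/\lambda_t\Big|+\Big(\sum_t(Y_t+\lambda_t)w_t^2/\lambda_t^2\Big)^{1/2}.
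\]
For predictable $w$ we have $\E[w]\le3(\E|w|_n^2)^{1/2}$. Let $w^{(i)}$ be the $i$th coordinate of the sequence $J^{-1/2}D_t$, so that $\E|w^{(i)}|_n^2=1$. By \eqref{E:id}, $R$ is the finite sum
\[
R=\sum_{k\ge1}(B^{-1}\delta_\beta(L))^kD\delta
=\sum_{k\ge1}\sum_{l_1,\dots,l_k\le q}\sum_{i\le d}\delta_{\beta,l_1}\cdots\delta_{\beta,l_k}\,z_i\,B^{-k}L^{l_1+\dots+l_k}w^{(i)}.
\]
The sequences $B^{-k}L^{l_1+\dots+l_k}w^{(i)}$ are predictable and do not depend on $\theta$. By Lemma~\ref{L:op}(a), their seminorms have mean at most $3C_0^k$ for a constant $C_0$. Put $\epsilon_0=1/(2qC_0)$, and let $\Xi_n$ be the sum of these seminorms with weights $\epsilon_0^{k-1}$. Then
\begin{equation}\label{E:rem}
\E\Xi_n\le C,\qquad [R]\le\Xi_n|\delta_\beta|\,|z|\quad\text{whenever }|\delta_\beta|\le\epsilon_0 .
\end{equation}

\emph{Step 3: $\tilde z=O_P(1)$.} On $\mathcal E_t=\{|D_t|\le M\lambda_t\}$ we have $|f_t|^2/\lambda_t\le M^2/\kappa_n$. So the martingale $\sum_t\mathbf 1_{\mathcal E_t}f_tf_t^\top\varepsilon_t/\lambda_t$ has second moment at most $dM^2/\kappa_n$. Condition (C2) controls the terms outside $\mathcal E_t$ in $L^1$. Together with (C3), this gives
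\begin{equation}\label{E:Q}
\max_{t\le n}|f_t|/\sigma_t\pto0,\qquad \sum_t(Y_t/\lambda_t)f_tf_t^\top\pto I .
\end{equation}
By (C2) again, for each $\epsilon>0$ there is an $M$ such that, for large $n$ and with probability at least $1-\epsilon$,
\begin{equation}\label{E:QM}
\sum_t\mathbf 1_{\mathcal E_t}(Y_t/\lambda_t)f_tf_t^\top\ge I/2 .
\end{equation}
Put $v_t=u_t/\lambda_t=f_t\cdot z/\sigma_t+R_t/\lambda_t>-1$. Then
\begin{equation}\label{E:Lam}
\Lambda(\theta)=\sum_t\varepsilon_tv_t-\sum_tY_t\{v_t-\log(1+v_t)\}.
\end{equation}
We use the inequalities $v-\log(1+v)\ge\frac14\min(v^2,1)$ and $\min((a+b)^2,1)\ge\frac12\min(a^2,1)-b^2$. On $\mathcal E_t$, the number $a=f_t\cdot z/\sigma_t=D_t\cdot\delta/\lambda_t$ satisfies $|a|\le M\operatorname{diam}\Theta^j$, so $\min(a^2,1)\ge c_Ma^2$ with $c_M>0$. On the event \eqref{E:QM} it follows that, for all $\theta\in\Theta^j$,
\[
\Lambda(\theta)\le z\cdot S+[R]+\tfrac14[R]^2-\tfrac1{16}c_M|z|^2 .
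\]
At $\tilde\theta$ the left side is non-negative, and $[\tilde R]=o_P(1)|\tilde z|$ by Step 1 and \eqref{E:rem}. Since $S=O_P(1)$, the claim follows.

\emph{Step 4: the marginal expansion.} Take any random $\theta\in\Theta^j$ with $z=O_P(1)$. Then $\delta\pto0$, so $[R]=o_P(1)$ by \eqref{E:rem}, and $\max_t|v_t|=o_P(1)$ by \eqref{E:Q}. Equations \eqref{E:Q} and \eqref{E:Lam} give
\[
\Lambda(\theta)=z\cdot S-|z|^2/2+o_P(1).
\]
Compare $\tilde\theta$ with $\theta_0+J^{-1/2}S$, which lies in $\Theta^j$ with probability tending to one. This yields $\tilde z=S+o_P(1)$, which is block $j$ of \eqref{E:exp}, and $2\Lambda(\tilde\theta)=|S|^2+o_P(1)$. From $\tilde\sigma_t=\sigma_t(1+\tilde v_t)^{1/2}$ we also get
\begin{equation}\label{E:sig}
\sum_t\big(\tilde\sigma_t-\sigma_t-\tfrac12f_t\cdot\tilde z\big)^2=o_P(1),\qquad \sum_t(\tilde\sigma_t-\sigma_t)^2=O_P(1).
\end{equation}
Let $w$ be a column of $J^{-1/2}$. By \eqref{E:id},
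\[
\nabla\lambda(\tilde\theta)w-Dw=B_{\tilde\theta}^{-1}\{\tilde\delta_\beta(L)Dw+w_\beta(L)\tilde u\}.
\]
By Lemma~\ref{L:op}(a), $B_\theta^{-1}$ has bounded norm for $|\delta_\beta|\le\epsilon_0$. Moreover $|Dw|_n$ and $|\tilde u|_n$ are $O_P(1)$, and $|w|\le\kappa_n^{-1/2}$. So the right side has norm $o_P(1)$. With $\max_t|\tilde v_t|=o_P(1)$ and (C3), this proves the claim about $\tilde J_n^j$.

\emph{Step 5: the copula parameter.} By \eqref{E:sig} and Lemma~\ref{L:cop}(a), replacing $\tilde\sigma_t$ by $\sigma_t$ changes the second-stage criterion by $O_P(\sqrt n)$, uniformly in $\rho$. By Lemma~\ref{L:cop}(c), $\gamma(Y_t,\sigma_t,\rho)-\gamma(Y_t,\sigma_t,\rho_0)$ has conditional mean at most $-c(\rho-\rho_0)^2$. The centred terms are bounded martingale differences and are uniformly Lipschitz in $\rho$, so their average is uniformly $o_P(1)$. Hence $\tilde\rho\pto\rho_0$.

With probability tending to one, the first-order condition holds at $\tilde\rho$. Expanding it about $(\sigma_t,\rho_0)$ and using \eqref{E:sig} gives
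\[
0=\sum_te_t^0+(\tilde\rho-\rho_0)\Big\{\sum_t\partial_\rho^2\gamma+o_P(n)\Big\}
+\frac12\sum_{j=1}^K\tilde z^j\cdot\sum_tf_t^j\,\partial_{\sigma^j}\partial_\rho\gamma+o_P(\sqrt n).
\]
Replace the second derivatives by their conditional means $-b^0(\sigma_t)$ and $-2b^j(\sigma_t)$. The martingale errors in the two sums are $O_P(\sqrt n)$ and $O_P(1)$ respectively. Then (C3) gives
\[
\{a_n^0+o_P(n)\}(\tilde\rho-\rho_0)+\sum_{j=1}^K\tilde z^j\cdot(J_n^j)^{-1/2}a_n^j=\sum_te_t^0+o_P(\sqrt n).
\]
Here $a_n^0\ge cn$ and $|(J_n^j)^{-1/2}a_n^j|\le C\sum_t\E|f_t^j|\le C\sqrt n$. Thus $\tilde\rho-\rho_0=O_P(n^{-1/2})$, and the last row of \eqref{E:exp} follows.
\end{proof}

\section{Proof of Theorem \ref{T:main}}
\label{A:main}

Assumptions 1--3 hold throughout this appendix, and $\F_t=\sigma(U_1,\dots,U_t)$. We omit the component index when only one component is involved. The symbol $\asymp$ means equality up to constant factors.

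Let $\psi_i$ and $\nu_i$ be the power series coefficients of $1/(B-A)$ and $1/B$. They decay geometrically, and $0\le\nu_i\le\psi_i$. The coefficients of $A/(B-A)$ also lie in $[0,\psi_i]$. Since $(B-A)m\ge0$, induction on $i$ gives $\psi_im_{t-i}\le m_t$ for $0\le i<t$. Consequently, for some $\tau<1$,
\begin{equation}\label{E:key}
m_{t-1}\le m_t/\alpha_{0,1},\qquad \psi_i\,m_{t-i}^{1/2}\le\psi_i^{1/2}m_t^{1/2}\le C\tau^im_t^{1/2}.
\end{equation}
This inequality takes the place of stationarity.

Call $X$ \emph{affine} if $X=c_0+\sum_sc_s\varepsilon_s$ is a finite sum with non-random coefficients, where $\varepsilon_s=Y_s-\lambda_s$. Subtracting means in \eqref{E:model} gives
\begin{equation}\label{E:MA}
\lambda-m=\frac A{B-A}\,\varepsilon,\qquad Y-m=\frac B{B-A}\,\varepsilon .
\end{equation}
So the coordinates of $Z_t$ and $D_t$ are affine.

\begin{lemma}\label{L:mom}
For each $k\ge2$, with constants depending on $k$:
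\begin{itemize}
\item[(a)] $\|\varepsilon_t\|_k+\|\lambda_t-m_t\|_k+\|D_t-\E D_t\|_k\le Cm_t^{1/2}$;
\item[(b)] $\|\lambda_t/m_t\|_k+\|m_t/\lambda_t\|_k+\|D_t/\lambda_t\|_k\le C$;
\item[(c)] $\|X/\sigma_t\|_k\asymp\|X\|_2/m_t^{1/2}$ for affine $X$. In particular $\|f_t\|_k\le Ch_t^{1/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
The Burkholder and Minkowski inequalities give
\begin{equation}\label{E:Burk}
\Big\|\sum_sc_s\varepsilon_s\Big\|_k^2\le C\sum_sc_s^2\|\varepsilon_s\|_k^2 .
\end{equation}
Suppose that $\|\varepsilon_t\|_k\le Cm_t^{1/2}$ for all $t$, as is true for $k=2$. Then \eqref{E:key}--\eqref{E:Burk} give $\|\lambda_t-m_t\|_k\le Cm_t^{1/2}$, and so $\|\lambda_t\|_k\le Cm_t$. The conditional moments of $e_t$ are bounded, so $\|\varepsilon_t\|_{2k}\le C\|\lambda_t\|_k^{1/2}\le Cm_t^{1/2}$. By induction these bounds hold for all $k$. The bound for $D_t=\sum_{i<t}\nu_iZ_{t-i}$ follows from \eqref{E:key}. This proves (a).

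Considering whether or not $\lambda_t\ge m_t/2$, we find $m_t/\lambda_t\le2+4(\lambda_t-m_t)^2/(\omega_Lm_t)$, which bounds $\|m_t/\lambda_t\|_k$. Next let $w=B^{-1}m$, so that $|\E D_t|\le Cw_t$. From $Bm\ge\alpha_{0,1}Lm$ we get $w_{t-1}\le m_t/\alpha_{0,1}$. Hence $w_t=m_t+\sum_l\beta_{0,l}w_{t-l}\le Cm_t$. So $\|D_t\|_k\le Cm_t$, and H\"older's inequality completes (b).

For affine $X$, (a) and \eqref{E:Burk} give $\|X\|_k\le C\|X\|_2$ for every $k$. The upper bound in (c) follows from (b). The lower bound follows from
\[
\|X\|_2^2\le\|X/\sigma_t\|_2\|X\sigma_t\|_2\le C\|X/\sigma_t\|_2\|X\|_2\,m_t^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{L:info}
For all $\delta$ and all large $n$,
\begin{equation}\label{E:info}
\delta^\top J_n\delta\asymp\sum_{t\le n}\frac{\E(Z_t\cdot\delta)^2}{m_t}\ge cn\big(|\delta_\alpha|^2+|\delta_\beta|^2\big).
\end{equation}
Moreover, $\kappa_n\to\infty$ if and only if \eqref{E:div} holds.
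\end{lemma}
\begin{proof}
Since $\delta^\top J_n\delta=\E|D\delta|_n^2$, the equivalence follows from Lemmas \ref{L:op}(a) and \ref{L:mom}(c). By \eqref{E:MA}, $\Var(Z_t\cdot\delta)=\sum_{1\le i<t}c_i^2m_{t-i}$, where the $c_i$ are the coefficients of $\{\delta_\alpha(L)B+\delta_\beta(L)A\}/(B-A)$.

Put $s=p+q$. The numerator has degree at most $s$ and no constant term, so it vanishes if $c_1=\dots=c_s=0$. By Assumption 2, $B$ then divides $\delta_\beta(L)$. As $B$ has degree $q$ and $B(0)=1$, this forces $\delta_\beta=0$, and then $\delta_\alpha=0$. By linearity, $\sum_{i\le s}c_i^2\ge c(|\delta_\alpha|^2+|\delta_\beta|^2)$. With \eqref{E:key} we obtain
\[
\Var(Z_t\cdot\delta)\ge c(|\delta_\alpha|^2+|\delta_\beta|^2)\,m_{t-s},\qquad t>s .
\]
Assumption 3 gives $\max_{t\le n}m_t=\mathrm e^{o(n)}$. The telescoping product $\prod_{s<t\le n}m_{t-s}/m_t$ is therefore at least $\mathrm e^{-o(n)}$. By the inequality of arithmetic and geometric means, $\sum_{s<t\le n}m_{t-s}/m_t\ge n/2$ for large $n$. This proves \eqref{E:info}.

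The matrices $J_n$ increase with $n$. By compactness of the unit sphere, their smallest eigenvalue stays bounded exactly when $\sup_n\delta^\top J_n\delta<\infty$ for some $\delta\ne0$. By \eqref{E:info}, this happens exactly when $\delta_\alpha=0$, $\delta_\beta=0$ and the series in \eqref{E:div} converges for $(v_0,v)=(\delta_\omega,\delta_\eta)$.
\end{proof}

\begin{lemma}\label{L:lln}
Suppose that $\kappa_n>0$. Let $0\le j,k\le K$, let $|g|\le1$ have Lipschitz constant $\ell$, and put $X_t=g(\sigma_t)f_t^jf_t^{k\top}$. For every non-random $T\subset\{1,\dots,n\}$,
\[
\E\Big|\sum_{t\in T}(X_t-\E X_t)\Big|^2\le C\Big(\frac1{\kappa_n}+\ell^2\sum_{t\in T}h_t^jh_t^k\Big).
\]
Also $\E|f_t^j-\E f_t^j|^2\le C/\kappa_n$.
\end{lemma}
\begin{proof}
We use the coupling method of \citet{Wu}. Replace $U_s$ by an independent copy and mark the resulting process by a prime. In each component, $\E|Y_s-Y_s'|\le2m_s^{1/2}$. Since $F_\mu^{-1}(u)$ increases with $\mu$, we have $\E|Y_t-Y_t'|=\E|\lambda_t-\lambda_t'|$ for $t>s$. The recursion and \eqref{E:key} bound this quantity by $2\psi_{t-s}m_s^{1/2}\le C\tau^{t-s}m_t^{1/2}$. Applying \eqref{E:key} once more gives the same bound for $\E|D_t-D_t'|$, with a larger $\tau<1$.

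Interpolation with Lemma~\ref{L:mom}(a) extends these bounds to $L^{24}$, again with a larger $\tau<1$. Now
\[
|\sigma_t-\sigma_t'|\le\frac{|\lambda_t-\lambda_t'|}{\sigma_t},\qquad
G_t-G_t'=\frac{D_t-D_t'}{\sigma_t}+\frac{D_t'}{\sigma_t\sigma_t'}(\sigma_t'-\sigma_t).
\]
So Lemma~\ref{L:mom}(b) and H\"older's inequality yield $\|\sigma_t-\sigma_t'\|_6+\|G_t-G_t'\|_6\le C\tau^{t-s}$. By Lemma~\ref{L:mom}(c),
\[
\|X_t-X_t'\|_2\le C\tau^{t-s}w_t,\qquad w_t^2=(h_t^j+h_t^k)/\kappa_n+\ell^2h_t^jh_t^k .
\]
Let $\mathcal P_s=\E(\cdot\mid\F_s)-\E(\cdot\mid\F_{s-1})$, with $\mathcal P_s=0$ for $s\le0$. Then $\mathcal P_sX_t=\E(X_t-X_t'\mid\F_s)$ and $X_t-\E X_t=\sum_{i\ge1}\mathcal P_{t-i}X_t$. For fixed $i$ the terms $\mathcal P_{t-i}X_t$ are orthogonal. The centred sum therefore has $L^2$ norm at most $C\sum_i\tau^i(\sum_{t\in T}w_t^2)^{1/2}$, which proves the first claim. The same decomposition gives $\|G_t-\E G_t\|_2\le C$, which proves the second.
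\end{proof}

We use three classical theorems.
\begin{itemize}
\item \emph{Martingale central limit theorem} \citep[Corollary 3.1 and the remarks after it]{HH}. If a square-integrable martingale difference array satisfies Lindeberg's condition, and its summed conditional covariances converge in probability to a constant matrix, then its sum is asymptotically centred normal with that covariance.
\item \emph{Cram\'er's theorem} \citep{Cramer}. If a sum of two independent real variables is normal, then both are normal or constant.
\item \emph{Convergence of types} \citep{Bill}. If a sequence of random vectors and a sequence of non-random affine images of it converge to laws on the same space, neither concentrated on a hyperplane, then the two limits are invertible affine images of one another.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{T:main}]
\emph{Part (a).} Suppose that \eqref{E:div} holds. Lemma~\ref{L:info} and Assumption 3 give (C1). Lemma~\ref{L:mom} gives
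\[
\E|f_t|^2\mathbf 1\{|D_t|>M\lambda_t\}\le\|f_t\|_4^2\,\|D_t/\lambda_t\|_2/M\le Ch_t/M,
\]
and hence (C2). Lemma~\ref{L:lln}, used first with $g=1$ and then with one index equal to $0$, gives (C3). Thus Proposition~\ref{P:exp} applies and $\tilde\vartheta$ is consistent. Moving within $\Theta_0$ changes $m_t^j$ only by bounded factors, since $m_t^j$ is an affine function of $(\omega^j,\eta^j)$ with non-negative coefficients. So \eqref{E:div}, and with it consistency, holds throughout $\Theta_0$.

Suppose instead that \eqref{E:div} fails for some $j$ and $(v_0,v)$. Obtain $\vartheta_1\in\Theta_0$ by adding $\delta=\epsilon(v_0,0,0,v)$ to $\theta_0^j$. For small $\epsilon>0$ we have $\lambda_t^j(\theta_1^j)=\lambda_t^j+D_t^j\cdot\delta\ge\lambda_t^j/2$. By the chain rule and Lemma~\ref{L:cop}(c), the divergence between the laws of $(Y_1,\dots,Y_n)$ under $\vartheta_0$ and $\vartheta_1$ is at most $C\delta^\top J_n^j\delta$. This is bounded, by \eqref{E:info}. An estimator consistent at both points would give events whose probabilities tend to $1$ under $\vartheta_0$ and to $0$ under $\vartheta_1$. The divergence would then be unbounded, a contradiction.

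\emph{The limit laws of $S_n$.} From now on assume \eqref{E:div}. Burkholder's inequality and Lemma~\ref{L:mom}(c) give $\|S_n\|_4^2\le C\sum_{t,j}h_t^j\le C$. So $S_n$ is tight, and its first two moments converge along any subsequence that converges in law.

Let $\epsilon_n\to0$ with $\epsilon_n\ge\kappa_n^{-1/2}$, and put
\[
T_n=\Big\{t\le n:\max_{1\le j\le K}h_t^j>\epsilon_n\Big\},\qquad\text{so that}\quad |T_n|\le Kd/\epsilon_n=o(\kappa_n).
\]
Let $\zeta_t^j=\Phi^{-1}(U_t^j)$, where $\Phi$ is the standard normal distribution function. Define
\[
W_n=\sum_{t\in T_n}\big(\zeta_t^1\E f_t^1,\dots,\zeta_t^K\E f_t^K,0\big),\qquad S_n'=\sum_{t\le n,\ t\notin T_n}\xi_t .
\]
We claim that
\begin{equation}\label{E:split}
S_n=W_n+S_n'+o_P(1).
\end{equation}
Put $\varpi(\mu)=\int_0^1\{(F_\mu^{-1}(u)-\mu)/\sqrt\mu-\Phi^{-1}(u)\}^2du\le4$. As $\mu\to\infty$ the first quantile function converges pointwise to the second, and both have unit $L^2$ norm. Hence $\varpi(\mu)\to0$.

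For $j\ge1$, block $j$ of $S_n-S_n'-W_n$ is the sum over $T_n$ of the martingale differences $f_t(e_t-\zeta_t)+(f_t-\E f_t)\zeta_t$. Lemma~\ref{L:mom}(b) gives $\E|f_t|^2\mathbf 1\{\lambda_t\le M\}\le CM/\kappa_n$. With Lemma~\ref{L:lln}, the second moment of the block is at most
\[
2d\sup_{\mu>M}\varpi(\mu)+C(M+1)|T_n|/\kappa_n .
\]
Let $n\to\infty$ and then $M\to\infty$. Block $0$ has second moment at most $C|T_n|/n\to0$. This proves \eqref{E:split}.

Every subsequence has a further subsequence along which $W_n\dto W$ and $\Cov S_n'\to\Sigma'$. We work along such a subsequence. The terms of $S_n'$ remain martingale differences, with the same conditional covariances, when each $\F_t$ is enlarged by $\sigma(U_s:s\in T_n)$. The sum of these covariances has blocks $\sum_{t\notin T_n}\Omega_{jk}(\sigma_t)f_t^jf_t^{k\top}$. It converges in probability to $\Sigma'$ by Lemma~\ref{L:lln}, because $\sum_{t\notin T_n}h_t^jh_t^k\le d\epsilon_n$. Also $\sum_{t\notin T_n}\E|\xi_t|^4\le C\epsilon_n\to0$.

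Let $\mathcal B$ be a continuity set of $W$ with positive probability. The event $\{W_n\in\mathcal B\}$ belongs to the initial $\sigma$-field of the enlarged filtration, and its probability is bounded away from zero. All the properties just listed therefore persist under conditioning on it, and $S_n'\dto\N(0,\Sigma')$ conditionally. Consequently
\begin{equation}\label{E:lim}
S_n\dto S=W+S',\qquad S'\sim\N(0,\Sigma')\text{ independent of }W .
\end{equation}

\emph{Part (b).} Each block of $W_n$ is exactly Gaussian, because the $\zeta_t^j$, $t\ge1$, are independent standard normal variables. By \eqref{E:lim}, every subsequential limit of $S_n^j$, $j\ge1$, is Gaussian. It is centred with covariance $I$. Hence $S_n^j\dto\N(0,I)$, and Proposition~\ref{P:exp} gives (b).

\emph{Part (c), (iii) implies (i).} If $\rho_0=0$, all the $\zeta_t^j$ are independent and $W_n$ is Gaussian. If $\Delta_n\to0$, choose $\epsilon_n=\kappa_n^{-1/2}+\Delta_n^{1/2}$. In each summand of $W_n$, keep one block of largest leverage and set the others to zero. The result is a sum of independent Gaussian vectors. Its mean squared distance from $W_n$ is at most $K|T_n|\Delta_n\le C\Delta_n^{1/2}\to0$.

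In both cases every limit in \eqref{E:lim} is Gaussian, so $\Sigma_n^{-1/2}S_n\dto\N(0,I)$. The matrix $Q_n=\Sigma_n^{-1/2}\mathbf J_n^{-1/2}\Gamma_n$ satisfies $Q_nV_nQ_n^\top=I$. Hence $V_n^{-1/2}=O_nQ_n$ with $O_n$ non-random and orthogonal. Now (i) follows from \eqref{E:exp} and compactness of the orthogonal group. Clearly (i) implies (ii).

\emph{Part (c), (ii) implies (iii).} This use of Cram\'er's theorem follows the argument for least squares in \citet{Huber}. Suppose that (ii) holds, $\rho_0\ne0$ and $\Delta_n\not\to0$. Along a subsequence there are fixed $j\ne k$ and times $t_n$ with $h_{t_n}^j,h_{t_n}^k\ge c$. In particular $t_n\in T_n$ for large $n$. Passing to a further subsequence, we may assume that \eqref{E:lim} holds and that $\E f_{t_n}^i\to v^i$ for every $i$. The last claim of Lemma~\ref{L:lln} shows that $v^j\ne0$ and $v^k\ne0$.

The summands of $W_n$ are independent, and the sum of those with $t\ne t_n$ is tight. So $S$ is distributed as $(\zeta_1^1v^1,\dots,\zeta_1^Kv^K,0)$ plus an independent vector. Since $\Cov S\ge cI$, convergence of types applied to \eqref{E:exp} and (ii) shows that $S$ is Gaussian. By Cram\'er's theorem, every linear combination of $\zeta_1^j$ and $\zeta_1^k$ is normal. The pair is therefore bivariate normal.

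Its copula is the bivariate $C_{\rho_0}$, which has a bounded density. A bivariate normal copula has a bounded density only when its correlation is zero. Hence $C_{\rho_0}=C_0$, which contradicts the strict monotonicity in Lemma~\ref{L:cop}(a).
\end{proof}

\section{Proof of Theorem \ref{T:erg}}
\label{A:erg}

\begin{proof}
The construction of the stationary solution is standard \citep[compare][]{AF,DT}. Run \eqref{E:model} with covariates $x_t^*$ from zero initial values at time $-N$. The intensities increase with $N$ and have bounded means, so they converge almost surely and in $L^1$. For $\F_{t-1}$-measurable $\lambda$ and $\lambda'$, monotonicity gives
\[
\E|F_\lambda^{-1}(U_t^j)-F_{\lambda'}^{-1}(U_t^j)|=\E|\lambda-\lambda'| .
\]
So the counts converge too, and the limit solves \eqref{E:model}. It is a shift-equivariant function of $(U_t,x_t^*)$, and is therefore stationary and ergodic. Put $D_t^*=\sum_{i\ge0}\nu_iZ_{t-i}^*$, where the $\nu_i$ are the coefficients of $1/B$.

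In each component, the same identity shows that $w_t=\E|\lambda_t-\lambda_t^*|$ satisfies $((B-A)w)_t\le o(1)$. Hence $w_t\to0$, and then $\E|D_t-D_t^*|\to0$. In particular $(\lambda_t)$ is uniformly integrable. As in \eqref{E:key}, $B\lambda\ge0$ gives $\nu_i\lambda_{t-i}\le\lambda_t$. Together with $|Z_t|\le C\lambda_t$, this yields
\[
|G_t|^2\le C\Big(\sum_{i<t}(\nu_i\lambda_{t-i})^{1/2}\Big)^2\le C\sum_{i<t}\nu_i^{1/2}\lambda_{t-i},
\]
and the analogous bound holds for $G_t^*$. Thus $(|G_t|^2)$ is uniformly integrable and $\E|G_0^*|^2<\infty$. Since $G_t-G_t^*\pto0$, it follows that $\|G_t-G_t^*\|_2\to0$. The ergodic theorem now gives, for bounded Lipschitz $g$ and $0\le j,k\le K$,
\begin{equation}\label{E:erg}
\frac1n\sum_{t\le n}g(\sigma_t)G_t^jG_t^{k\top}\to\E g(\sigma_0^*)G_0^{*j}G_0^{*k\top}\quad\text{in }L^1 .
\end{equation}

The limit of $J_n^j/n$ is positive definite. Indeed, $D_0^*\cdot\delta=0$ almost surely implies $Z^*\delta=BD^*\delta=0$, and so $\delta=0$. This gives (C1), and \eqref{E:erg} gives (C3). Condition (C2) follows from $|f_t|^2\le C|G_t|^2/n$, uniform integrability, and the bound $\Pr(|D_t|>M\lambda_t)\le C/M$.

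By \eqref{E:erg} and Lemma~\ref{L:cop}(b), $\Gamma_n/n$ has an invertible limit and $M_n/n$ has a positive definite limit $M^*$. So $nV_n$ has a positive definite limit $V$. The martingale differences $(G_t^je_t^j)_j$ have uniformly integrable squares, because the conditional fourth moments of the $e_t^j$ are bounded. Their averaged conditional covariances tend to $M^*$ by \eqref{E:erg}. The martingale central limit theorem and \eqref{E:exp} complete the proof.
\end{proof}

\section{Proof of Corollaries \ref{C:det} and \ref{C:heavy}}
\label{A:cor}

In both proofs we use the bound $m_t\le C(1+\sum_{i<t}\psi_i|x_{t-1-i}|)$, which follows from \eqref{E:model}.

\begin{proof}[Proof of Corollary \ref{C:det}]
(a) Here $\sum_{t\le n}m_t=O(n)$ and $\max_{t\le n}m_t=o(n)$. The averages in the hypothesis are uniformly Lipschitz in $(v_0,v)$, so their lower bound is uniform on the unit sphere. By the Cauchy--Schwarz inequality and \eqref{E:info}, for large $n$,
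\[
cn|(\delta_\omega,\delta_\eta)|\le\sum_{t\le n}|\E Z_t\cdot\delta|+Cn|(\delta_\alpha,\delta_\beta)|\le C(n\,\delta^\top J_n\delta)^{1/2}.
\]
Together with \eqref{E:info}, this gives $\kappa_n\ge cn$, so \eqref{E:div} holds. Lemma~\ref{L:mom}(b) gives $h_t\le Cm_t/\kappa_n$. Hence $\Delta_n\to0$ and Theorem~\ref{T:main}(c) applies.

(b) Here $m_t\asymp t^a$, so \eqref{E:div} holds exactly when $a\le1$. In that case $t^a$ has bounded increments. Since all the filters decay geometrically, $\E Z_t=t^av+O(1)$ and $\E D_t=t^av/B(1)+O(1)$ for a fixed vector $v$. By \eqref{E:info}, $n^{1+a}(v\cdot\delta)^2\le C(\delta^\top J_n\delta+n|\delta|^2)$. Lemma~\ref{L:mom} and $\kappa_n\le n$ then give, for $t\le n$,
\[
\E(G_t\cdot\delta)^2\le C\{t^a(v\cdot\delta)^2+|\delta|^2\}\le C\,\delta^\top J_n\delta/\kappa_n .
\]
Hence $\Delta_n\le C/\kappa_n\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:heavy}]
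All of $m_t$, $J_n$ and $h_{n,t}$ are computed given the covariates.

(a) The Borel--Cantelli lemma gives Assumption 3 almost surely. Extend $(x_t)$ to $t\in\mathbb Z$ and fix a component. Then $\bar m_t=C(1+\sum_{i\ge0}\psi_i|x_{t-1-i}|)$ is finite and stationary, and it bounds $m_t$. With $w_t=(1,x_{t-1})$, the matrices $w_tw_t^\top/(\bar m_t|w_t|^2)$ are bounded, stationary and ergodic, with a positive definite mean. The ergodic theorem gives \eqref{E:div}.

(b) By the ergodic theorem, the hypotheses of Corollary~\ref{C:det}(a) hold almost surely. The averages converge first on a countable dense set of $(v_0,v)$, and then everywhere by the Lipschitz bound.

(c) Write $x_t$ for the common covariate and $s_t=1+x_0+\dots+x_t$. We first show that, almost surely, $x_t>s_{t-1}$ infinitely often. This goes back to \citet{Kesten}, and we include a proof.

Let $\bar F(s)=\Pr(x_0>s)$ and $\mu(s)=\E\min(x_0,s)$. The function $\mu$ is concave and unbounded, with right derivative $\bar F$. On the event that $x_t\le s_{t-1}$ eventually, the conditional Borel--Cantelli lemma gives $\sum_t\bar F(s_{t-1})<\infty$. The non-negative variables $\min(x_t,s_{t-1})\bar F(s_{t-1})/\mu(s_{t-1})$ have conditional means $\bar F(s_{t-1})$, so they too are summable on that event. By concavity they eventually dominate $\log\mu(s_t)-\log\mu(s_{t-1})$. Since $\mu(s_t)\to\infty$, the event has probability zero.

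Now take $n$ with $x_{n-1}>s_{n-2}$, and let $j\in\{1,2\}$. Then $m_n^j\le Cs_{n-1}\le Cx_{n-1}$. By Lemma~\ref{L:op}(a) and $\lambda_t^j\ge\eta_0^jx_{t-1}$, the diagonal entry of $J_n^j$ belonging to $\eta^j$ satisfies $(J_n^j)_{\eta\eta}\le Cs_{n-1}\le Cx_{n-1}$. The corresponding coordinate of $D_n^j$ is at least $x_{n-1}$. The Cauchy--Schwarz and Jensen inequalities give
\[
h_{n,n}^j\ge\frac{x_{n-1}^2}{m_n^j\,(J_n^j)_{\eta\eta}}\ge c,\qquad j=1,2 .
\]
So $\Delta_n\not\to0$, and Theorem~\ref{T:main}(c) gives the result.
\end{proof}

\end{document}
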